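# Shape recovery at the optimal rate from the sparse Gaussian trimmed log-likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

The m-PLM of Brécheteau summarises noisy data lying near a shape $\mathcal M\subset\mathbb R^d$ by a function whose upper-level sets are unions of $m$ ellipsoids. Her recovery theorem concerns noiseless polygonal lines. It identifies their centres and directions, but the level sets are then unions of infinite lines.

We prove that the level sets themselves recover curved shapes, under small noise and clutter. For positively curved convex hypersurfaces, this holds with no constraint on the covariance matrices. With one eigenvalue constraint, which depends neither on $m$ nor on the dimension $k$ of $\mathcal M$, it holds for every closed $C^2$ submanifold. For every optimal codebook, a level set lies at Hausdorff distance $O(m^{-2/k})$ from $\mathcal M$, which is the best possible order for $m$ convex sets. Every covariance matrix gives a tangent space up to an angle $O(m^{-1/k})$, and the filtration gives the homology of $\mathcal M$. When the constraint is tight enough, a single level set deformation retracts onto $\mathcal M$.

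We also obtain geometric bounds for crossing manifolds and polygonal lines. Finally, the same conclusions hold for the output of a Lloyd-type algorithm with an exchange step, whatever its initialisation.

## 1 Introduction

Suppose that a sample is drawn near an unknown $k$-dimensional set $\mathcal M\subset\mathbb R^d$ and then mixed with outliers. We want a description of $\mathcal M$ that is small, accurate and topologically correct. The distance-to-measure (DTM) [8] deals with the outliers. Its sparse version, the m-PDTM of Brécheteau and Levrard [6], has sublevel sets made of $m$ balls and comes with approximation guarantees. However, $m$ balls cannot approximate even a sphere at a Hausdorff distance of smaller order than $m^{-1/k}$.

Brécheteau [4] replaced the balls by ellipsoids, obtained by maximising a trimmed Gaussian likelihood criterion. The resulting function is the m-PLM, and such anisotropic functions were later used for clustering [5]. In [4], the optimum is computed for a Gaussian distribution when $m=1$ (Theorem 5) and for the uniform distribution on a polygonal line (Theorem 7). In the second case the optimal matrices are singular and the level sets are at infinite Hausdorff distance from $\mathcal M$. The recovery of a curved shape and of its homology is observed in experiments. To our knowledge it has not been proved.

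Guarantees exist for other anisotropic methods. Cañas, Poggio and Rosasco [7] bound the mean squared error of $m$-flats. Kališnik and Lešnik [15] retract a union of ellipsoids onto a manifold, with centres on the manifold and tangent spaces given in advance. Genovese et al. [12] and Aamari and Levrard [1] remove clutter by counting points in slabs of length $r$ and thickness $r^2$, and reach the minimax rate in the sample size. In these last three works, the shape of the ellipsoids or slabs is prescribed. For the m-PLM, positions, orientations and sizes all result from optimising an average. The difficulty is to deduce from this that *every* ellipsoid is well placed and that *every* point of $\mathcal M$ is covered.

Several of our tools are borrowed. Eigenvalue constraints are standard in likelihood-based clustering [11], and ours reflects the parabolic scaling of [1, 12, 15]. Comparing the price of deleting a codeword with the gain from inserting one is classical in quantisation [13, 14] and in local search [16]. We use the normal-fibre retraction of Niyogi, Smale and Weinberger [18] and the interleaving argument of Chazal and Oudot [9]. The main new step is a rigidity property: a codeword of nearly minimal cost must be tangent to $\mathcal M$, with semi-axes of determined orders.

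Section 2 recalls the criterion and introduces the constraint. Section 3 states the recovery theorem. Section 4 treats the algorithm, and Section 5 returns to shapes of the kind considered in [4]. The longer proofs follow the references.

## 2 The trimmed log-likelihood and its sparse approximation

We write $|\cdot|$ for the Euclidean norm, $B(x,u)$ for a closed ball, $A^u$ for the closed $u$-offset of a set $A$, and $\mathcal H^k$ for Hausdorff measure. For a positive definite matrix $\Sigma$, we set $\|y\|_\Sigma^2=y^T\Sigma^{-1}y$. The square roots of its eigenvalues are $s_1\ge\dots\ge s_d$.

### 2.1 Codewords and their costs

For $\rho\in(0,\infty]$, let
$$\Xi_\rho=\{\Sigma\text{ positive definite}: s_1^2\le\rho s_d\}.$$
The condition says that the radii of curvature of the ellipsoid $\{\|y\|_\Sigma\le1\}$ are at most $\rho$. It is void when $\rho=\infty$.

Fix a probability $P$, possibly empirical, and a mass $h\in(0,1)$. A *codeword* is a pair $\theta=(\mu,\Sigma)\in\mathbb R^d\times\Xi_\rho$. Let $\tilde P_{\theta,h}$ be the normalised restriction of $P$ to the mass $h$ nearest to $\mu$ for $\|\cdot\|_\Sigma$, with ties resolved in any fixed way. It minimises $\int\|y-\mu\|_\Sigma^2\,dQ(y)$ among the probabilities $Q$ with $hQ\le P$. The cost of $\theta$ at $x$ is
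$$F_\theta(x)=\int\|x-y\|_\Sigma^2\,d\tilde P_{\theta,h}(y)+\log\det\Sigma=\|x-z_\theta\|_\Sigma^2+v_\theta+\log\det\Sigma ,$$
where $z_\theta$ is the mean of $\tilde P_{\theta,h}$ and $v_\theta$ its variance for $\|\cdot\|_\Sigma$.

Set $\ell_0=\inf_{\theta,x}F_\theta(x)$, which is finite under our assumptions (Lemma 9). We normalise the costs by
$$g_\theta=1+F_\theta-\ell_0\ \ge 1.$$

### 2.2 The criterion

For a codebook $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$, write $g_i=g_{\theta_i}$, $z_i=z_{\theta_i}$ and $G=\min_ig_i$. Given $T\in(1,\infty]$, define
$$R(\boldsymbol\theta)=\int\min(G,T)\,dP,\qquad U_t=\{G\le t\}.$$
The cell $\mathcal C_i$ is the set where $g_i=G<T$, ties going to the smallest index. Points lying in no cell are trimmed.

When $\rho=T=\infty$, the minimisers of $R$ are the optimal codebooks of [4, Definition 2], and the sets $U_t$ are the upper-level sets of the m-PLM.

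A finite $T$ corresponds to the trimming step of [4, Section 4.2]. Indeed, for an empirical measure on $n$ points, $nR$ is the minimum over $q$ of $qT$ plus the sum of the $n-q$ smallest values of $G$. So the number $q$ of trimmed points is selected where the curve of optimal normalised costs has a supporting line of slope $-T$.

## 3 Recovery of the shape

### 3.1 The assumptions

Let $1\le k<d$ and $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_p$. Each $\mathcal M_l$ is a nonempty compact subset of a $k$-dimensional $C^2$ submanifold $\mathcal N_l$. Each $\mathcal N_l$ is closed in $\mathbb R^d$, has no boundary, and has reach at least $1$, which fixes the unit of length. The pieces may intersect in any way.

A point $x\in\mathcal M_l$ is always considered together with its label $l$. We denote by $\pi_x$ the orthogonal projection onto the tangent space of $\mathcal N_l$ at $x$, by $\pi_V$ the projection onto a subspace $V$, and we write $\pi^\perp=I-\pi$.

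Let $\beta\in(0,1]$ stand for the proportion of signal, and define a length $r$ by
$$h=\beta r^k.$$
We consider two settings, each with a thickness $w$ and a noise level $\sigma$.

- **(I) General shapes.** Here $0<\rho\le1$, $w=r^2/\rho$ and $0\le\sigma\le r^2$.
- **(II) No constraint.** Here $\rho=\infty$, $w=r^2$ and $\sigma=0$. Moreover $p=1$, and $\mathcal M=\mathcal N_1$ is the boundary of a convex body, with principal curvatures at least $\kappa>0$.

Some restriction is needed when $\rho=\infty$. If a bounded part of a hyperplane carries mass $h$, then $\ell_0=-\infty$.

**Definition 1.** Fix $0<a\le1\le b$. The probability $P$ is *$\eta$-admissible* if $w\le\eta r$ and $P=\beta\sum_lP_l+\nu$, for positive measures with the following properties.

- **(H1)** $P_l$ is carried by $\mathcal M_l^\sigma$ and $\sum_lP_l(\mathbb R^d)\le b$. Also $P_l(B(x,u))\ge au^k$ for $x\in\mathcal M_l$ and $r\le u\le1$.
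- **(H2)** $P_l(E)\le b\,\mathcal H^k(\mathcal M_l\cap E^\sigma)+\eta r^k$ for every solid ellipsoid $E$.
- **(H3)** $\nu(E)\le\eta h/T$ for every ellipsoid $E$ of volume at most $e^Tr^kw^{d-k}$.

The measure $\nu$ represents the outliers. Its total mass need not be small. For $T=\infty$, (H3) means $\nu=0$.

### 3.2 Interpretation

The scales $r$ and $r^2$ appear in a case that can be solved exactly. It is a curved counterpart of [4, Example 6], valid for every $m$.

**Example 2.** *Let $P$ be the law of $(\tau,\tau^2)$, with $\tau$ uniform on $[0,1]$. Let $\rho=T=\infty$ and $h\le1/m$. Optimal codebooks exist. Up to relabelling and null sets, their cells are the $m$ consecutive arcs of equal mass, and*
$$\Sigma_i=J_i\begin{pmatrix}\frac{m^{-2}+h^2}{12}&0\\0&\frac{m^{-4}+h^4}{180}\end{pmatrix}J_i^T,\qquad J_i=\begin{pmatrix}1&0\\ \frac{2i-1}m&1\end{pmatrix}.$$

*Proof.* See Section F. □

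Thus curvature prevents the matrices from degenerating. In setting (I), the constraint takes over this role wherever the shape is flat.

### 3.3 Main results

**Theorem 3.** *There is $\gamma_0>0$, depending only on $d,k,p,a,b$ (and $\kappa$ in setting (II)), with the following property. For every $\gamma\in(0,\gamma_0)$, there are positive constants $\eta,T_0,c,C$, depending only on these parameters and $\gamma$, such that the statements below hold.*

*Let $T\in[T_0,\infty]$, let $P$ be $\eta$-admissible, and let $\gamma\le mr^k\le\gamma_0$. Let $\boldsymbol\theta$ be any codebook with $R(\boldsymbol\theta)\le\inf R+\eta h$.*

1. *(Cells.) We have $G\le C$ on $\mathcal M^\sigma$, and $ch\le P(\mathcal C_i)\le Ch$ for every $i$.*
2. *(Tangent spaces.) Every $\Sigma_i$ satisfies $cr\le s_j\le Cr$ for $j\le k$, and $cw\le s_j\le Cw$ for $j>k$. Let $V_i$ be the span of its $k$ leading eigenvectors. There is a point $x_i\in\mathcal M$ with $|z_i-x_i|\le Cr$ and $\|\pi_{V_i}-\pi_{x_i}\|\le Cw/r$.*
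3. *(Level sets.) For every $t\ge C$,*
$$\mathcal M^{c\sqrt t\,w}\ \subset\ U_t\ \subset\ \bigcup_l\Big(\mathcal N_l^{\,C(\sqrt t\,w+tr^2)}\cap\mathcal M_l^{\,C\sqrt t\,r}\Big).$$

*Assume moreover that $p=1$ and $\mathcal M=\mathcal N_1$.*

4. *(Homology.) If $t\ge C$ and $Ct^2\le t'\le c/w$, the image of $H_*(U_t)\to H_*(U_{t'})$ is isomorphic to $H_*(\mathcal M)$.*
5. *(Homotopy type.) In setting (I), if $C\le t\le c\rho^{-2}$, then $U_t$ deformation retracts onto $\mathcal M$.*

*Proof.* The proof occupies Sections A to D. □

The constants do not depend on $T$, so no signal point is trimmed when $T>C$. They do not depend on $\rho$ either, so the range in item 5 is nonempty for every sufficiently small fixed $\rho$.

For fixed $\rho$ and $t$, we have $r\asymp m^{-1/k}$ and $w\asymp m^{-2/k}$. Whenever $\mathcal M_l=\mathcal N_l$ for all $l$, the theorem therefore gives
$$d_H(U_t,\mathcal M)=O(m^{-2/k}),\qquad \max_i\|\pi_{V_i}-\pi_{x_i}\|=O(m^{-1/k}).$$
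The criterion does not involve $k$, which can be read from the spectral gap of any $\Sigma_i$. The Hausdorff rate cannot be improved.

**Proposition 4.** *Let $\mathcal M$ be a unit $k$-sphere and $U$ a union of $m$ convex sets. Then $d_H(U,\mathcal M)\ge c_km^{-2/k}$. If the sets are balls of $\mathbb R^d$, then $d_H(U,\mathcal M)\ge c_km^{-1/k}$.*

*Proof.* Centre the sphere at $0$. We may assume $\varepsilon=d_H(U,\mathcal M)<1$. Two points $y,y'$ of the same convex set have norms at most $1+\varepsilon$, and their midpoint has norm at least $1-\varepsilon$. The parallelogram identity gives $|y-y'|\le4\sqrt\varepsilon$. Hence $m$ balls of radius $5\sqrt\varepsilon$ cover $\mathcal M$, and $m\varepsilon^{k/2}$ is bounded below. A ball contained in the shell $\{1-\varepsilon\le|y|\le1+\varepsilon\}$ has radius at most $\varepsilon$, which gives the second bound in the same way. □

We now check admissibility for samples. Consider a random point $X$ with a hidden label $L\in\{0,\dots,p\}$, where $\mathbb P(L\ne0)=\beta$.

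- When $L=l\ge1$, we have $|X-Y|\le\sigma$ for a random $Y\in\mathcal M_l$.
- The measure $\beta^{-1}\mathbb P(L=l,Y\in\cdot)$ has density at most $b_0$ with respect to $\mathcal H^k$. It gives mass at least $a_0u^k$ to $B(x,u)$, for $x\in\mathcal M_l$ and $u\le1$.
- The clutter $\mathbb P(L=0,X\in\cdot)$ has Lebesgue density at most $b_1$.

**Proposition 5.** *Fix $\eta\le1/2$ and $T$, with $T<\infty$ unless $\beta=1$. There are $c',C'>0$, depending only on $d,k,p,a_0,\eta,T$, such that the following holds. If $n\ge2$, $w\le\eta r$, $nh\ge C'\log n$ and $b_1w^{d-k}\le c'\beta$, then with probability at least $1-1/n$ the empirical measure of $n$ independent copies of $X$ is $\eta$-admissible, with $a=2^{-k-2}a_0$ and $b=\max(3,2b_0)$.*

*Proof.* See Section E. □

Theorem 3 thus applies for all $m$ between a large constant and a multiple of $n/\log n$, for fixed $\beta,b_1,\rho$ and noise $\sigma\le r^2$. At the upper end, the Hausdorff error for a closed manifold is $O((\log n/n)^{2/k})$. This is the known minimax rate [17], attained by a different estimator in [1].

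## 4 Algorithms

### 4.1 The Lloyd step

Suppose $P(\mathcal C_i)>0$. Let $X$ have law $P(\cdot\mid\mathcal C_i)$ and mean $\mu'$. Let $Y$ be independent of $X$, with law $\tilde P_{(\mu',\Sigma_i),h}$. The *Lloyd move* at $i$ replaces $\theta_i$ by $\theta'=(\mu',\Sigma')$, where $\Sigma'$ minimises
$$J(\Sigma)=\mathbb E\|X-Y\|_\Sigma^2+\log\det\Sigma\quad\text{over }\Xi_\rho.$$

A minimiser exists because $J\ge\ell_0$. For $\rho=\infty$, this bound forces $H=\mathbb E(X-Y)(X-Y)^T$ to be invertible, and $\Sigma'=H$ is the update of [4]. For $\rho<\infty$, it forces $H\ne0$. Then $s_1\le\rho$ and $J\ge\operatorname{tr}H/s_1^2+2d\log(s_1^2/\rho)$, so the sublevel sets of $J$ are compact.

As in [4, Lemma 1], the bias-variance decomposition around $\mu'$ and the minimising property of $\tilde P$ give $\mathbb EF_{\theta_i}(X)\ge J(\Sigma_i)$ and $\mathbb EF_{\theta'}(X)\le J(\Sigma')$. The move therefore lowers $R$ by at least
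$$P(\mathcal C_i)\,\big(J(\Sigma_i)-\min J\big).\tag{1}$$

### 4.2 An additional exchange step

A *dictionary* is a set of codewords that contains, for every $l$ and $x\in\mathcal M_l$, an element
$$\theta_x=(\mu,\ r^2\pi_V+w^2\pi_V^\perp),\qquad \mu\in\mathcal M_l^\sigma\cap B(x,r),\quad\|\pi_V-\pi_x\|\le w/r.$$
These matrices belong to $\Xi_\rho$, so the set of all codewords is a dictionary.

For an admissible empirical measure, it suffices to let $\mu$ range over the sample and $V$ over a $(w/r)$-net of the Grassmannian of $k$-planes. This dictionary uses $k$ and $r$ but not $\mathcal M$. It has $O(nm^{d-k})$ elements when $mr^k\ge\gamma$.

An *exchange move* replaces one codeword by an element of the dictionary.

```
Algorithm 1
Input : a sample, a dictionary, any initial codebook
while some Lloyd move or exchange move lowers R by more than eta*h:
    perform this move
Output : the current codebook
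```

We call a codebook *stable* if no such move exists.

**Theorem 6.** *Let $\gamma_0,\gamma,T_0$ be as in Theorem 3, and fix a finite $T\ge T_0$. There are constants $\eta,c,C$, now also depending on $T$, such that the following holds. If $P$ is $\eta$-admissible and $\gamma\le mr^k\le\gamma_0$, then Algorithm 1 stops after at most $T/(\eta h)$ moves, and its output satisfies the conclusions of Theorem 3.*

*Proof.* The number of moves is bounded because $1\le R\le T$. The rest is proved in Sections C and D. □

## 5 Some illustrations

**Polygonal lines.** Let the $\mathcal M_l$ be segments and the $\mathcal N_l$ the lines through them, and take $\rho=1$. Parallel and crossing segments are allowed. At a fixed level $t\ge C$, the set $U_t$ contains $\mathcal M$, stays within $O(m^{-2})$ of the lines, and overshoots the endpoints by $O(m^{-1})$. For finite $T\ge C$, every point farther than $C\sqrt T\,r$ from $\mathcal M$ is trimmed. This includes the clutter on the prolongations of the segments, whose removal was left open in [4, Section 6].

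**Crossing curves.** For a union of two circles, take $p=2$ and $\mathcal M_l=\mathcal N_l$. Then $d_H(U_t,\mathcal M)=O(m^{-2})$, uniformly in the angle of intersection, and even if the circles are tangent.

## 6 Conclusion and perspectives

Optimising the trimmed Gaussian criterion produces ellipsoids that are all tangent to the shape, that cover it, and whose union is as accurate as $m$ convex sets can be on closed manifolds.

The results have limits. They concern large $m$, so they do not contain the exact formulas of [4] for one ellipsoid per segment. The constants are not explicit, and they depend on $d$. The topological statements are for a single closed manifold. We do not know which curvature conditions beyond setting (II) allow the constraint to be dropped.

## A Geometric lemmas

Throughout the proofs, $c$ and $C$ may change from line to line, and $\asymp$ denotes equality up to such factors. They never depend on $r,\rho,\beta,m$ or $\eta$. The number $\eta$ is chosen last, small enough for finitely many conditions. We write
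$$S=\beta\sum_lP_l,\qquad\Lambda=r^{2k}w^{2(d-k)},$$
and we use freely the inequalities $\sigma\le r^2\le w\le\eta r$ and $a\beta\le S(\mathbb R^d)\le b\beta$.

**Reach.** For $x,y\in\mathcal N_l$, we have by [10, Theorem 4.18] and [2]
$$|\pi_x^\perp(y-x)|\le\tfrac12|y-x|^2,\qquad\|\pi_x-\pi_y\|\le|x-y|.\tag{2}$$
The nearest-point projection onto $\mathcal N_l$ is well defined and continuous at distance less than $1$ [10, Theorem 4.8].

For $y,y'\in\mathcal N_l\cap B(x,1/4)$, (2) gives $|\pi_x^\perp(y-y')|\le|y-y'|/2$. So $\pi_x$ has a $2$-Lipschitz inverse on this set, and
$$\mathcal H^k(Z)\le2^k\mathcal H^k(\pi_xZ)\quad\text{for }Z\subset\mathcal N_l\cap B(x,1/4).\tag{3}$$

For $x\in\mathcal N_l$ and any $y\in\mathbb R^d$,
$$d(y,\mathcal N_l)\le|\pi_x^\perp(y-x)|+4|y-x|^2.\tag{4}$$
Indeed, let $y'$ be a point of $\mathcal N_l$ nearest to $y$. Then $|x-y'|\le2|y-x|$ and $y-y'=\pi_{y'}^\perp(y-x)+\pi_{y'}^\perp(x-y')$. Apply (2) to both terms.

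**Nets and masses.** Let $2r\le u\le1$. Choose in each $\mathcal M_l$ a maximal set of points at mutual distances greater than $u$. We call the union of these labelled sets a *$u$-net*. Within one piece, the balls of radius $u/2$ around the chosen points are disjoint. By (H1), a $u$-net therefore has at most $Cu^{-k}$ points.

Let $E$ be an ellipsoid with semi-axes $\alpha_1\ge\dots\ge\alpha_d$. Then $E^\sigma$ lies in an ellipsoid with semi-axes $\sqrt d(\alpha_j+\sigma)$. Any projection of the latter onto a $k$-plane has volume at most $C\prod_{j\le k}(\alpha_j+\sigma)$. Applying (3) around each point of a $1/4$-net gives
$$\mathcal H^k(\mathcal M_l\cap E^\sigma)\le C\prod_{j\le k}(\alpha_j+\sigma).\tag{5}$$
In particular, by (H2), a ball of radius $\lambda r$ with $\lambda\ge1$ has $S$-mass at most $C\lambda^kh$.

**A model cost.** For $x\in\mathcal M_l$, define
$$D_x(y)=1+\frac{|y-x|^2}{r^2}+\frac{|\pi_x^\perp(y-x)|^2}{w^2}.$$
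For $\lambda\ge1$ and $x'\in\mathcal M_l\cap B(x,\lambda r)$, we have
$$D_x\le C\lambda^4\ \text{ on }\mathcal M_l^\sigma\cap B(x,\lambda r),\qquad D_{x'}\le C\lambda^4D_x\ \text{ on }\mathbb R^d.\tag{6}$$
Both bounds follow from (2) and $\sigma\le r^2\le w$. For the second, use
$$|\pi_{x'}^\perp(y-x')|\le|\pi_x^\perp(y-x)|+\lambda r|y-x|+\lambda^2r^2/2.$$

We say that $(z,\Sigma)$ is *tangent at $x$* if, with $V$ the span of the $k$ leading eigenvectors of $\Sigma$,
$$s_j\asymp r\ \ (j\le k),\quad s_j\asymp w\ \ (j>k),\quad\|\pi_V-\pi_x\|\le Cw/r,\quad1+\|\cdot-z\|_\Sigma^2\asymp D_x .$$

**Lemma 7 (Rigidity).** *Let $K,u\ge1$, $\Sigma\in\Xi_\rho$ and $E=\{y:\|y-z\|_\Sigma^2\le u\}$. Suppose that $P_l(E)\ge r^k/K$. Then*
$$\det\Sigma\ge c\Lambda u^{-2d}.$$
*If moreover $u\le K$ and $\det\Sigma\le K\Lambda$, then $(z,\Sigma)$ is tangent at a point of $\mathcal M_l$. The constants, and the required smallness of $\eta$, depend on $K$ but not on $u$.*

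*Proof.* Let $Z=\mathcal M_l\cap E^\sigma$. By (H2), $\mathcal H^k(Z)\ge cr^k$.

*Semi-axes in setting (I).* By (5), $\prod_{j\le k}(\sqrt u\,s_j+\sigma)\ge cr^k$. Since $\sigma\le\eta r$, this gives $s_1\ge cr/\sqrt u$. The constraint then gives $s_d\ge cw/u$. Hence $\sigma\le Cus_j$ for all $j$, and
$$\prod_{j\le k}s_j\ge c(r/u)^k,\qquad s_j\ge cw/u\quad\text{for all }j.$$
The determinant bound follows. Under the additional hypotheses, $\prod_{j>k}s_j\le Cw^{d-k}$, so $s_j\asymp w$ for $j>k$. Then $s_1^2\le\rho s_d\le Cr^2$, and so $s_j\asymp r$ for $j\le k$.

*Semi-axes in setting (II).* The determinant bound is here an inequality of the type studied by Oberlin [19]. We prove it in a form that also determines the shape of $E$.

Use coordinates along the axes of $E$. At each point of $\mathcal M$, some coordinate of the unit normal has absolute value at least $d^{-1/2}$. Hence we can choose and orient one axis, called vertical, so that the outer normal has vertical component at most $-d^{-1/2}$ on a part of $Z$ of measure at least $cr^k$. The horizontal projection $Z'$ of this part has volume at least $cr^k$.

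The lower part of $\mathcal M$ is the graph of a function $f$ on a bounded open convex set, with $\nabla^2f\succeq\kappa I$. Let $\alpha_0$ be the vertical semi-axis of $E$. Let $\alpha_1\ge\dots\ge\alpha_k$ be the others, and let $\Pi=\alpha_1\cdots\alpha_k$. Then $Z'$ lies in a box with sides $2\alpha_1,\dots,2\alpha_k$, and $f(Z')$ lies in an interval $I_0$ of length $2\alpha_0$.

On a line, $\{f\in I_0\}$ consists of at most two intervals on which $f$ is monotone. Since $f''\ge\kappa$, their total length is at most $C\sqrt{\alpha_0}$.

On a two-dimensional plane, consider the restriction of $f$. Its regular level curves have curvature at least $\kappa/|\nabla f|$. Each lies on the boundary of a convex set, so its total curvature is at most $2\pi$. Thus $\int_{\{f=s\}}|\nabla f|^{-1}\le2\pi/\kappa$. There is at most one critical point, so by the coarea formula $\{f\in I_0\}$ has area at most $C\alpha_0$.

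Fubini's theorem now gives
$$r^k\le C\Pi,\qquad r^k\le C\frac{\sqrt{\alpha_0}\,\Pi}{\alpha_1},\qquad\text{and, if }k\ge2,\quad r^k\le C\frac{\alpha_0\Pi}{\alpha_1\alpha_2}.$$
If $k=1$, the first two bounds read $\alpha_1\ge cr$ and $\alpha_0\ge cr^2$. This proves the determinant bound, and both are sharp up to constants when $\alpha_0\alpha_1\le Cr^3$. If $k\ge2$, the inequality $\alpha_1\alpha_2\ge\Pi^{2/k}$ yields
$$\alpha_0\Pi\ge cr^k\Pi^{2/k}\ge cr^{k+2},$$
that is, $\det(u\Sigma)\ge c\Lambda$. Under the additional hypotheses, $\alpha_0\Pi\le Cr^{k+2}$. Then $\Pi\asymp r^k$ and $\alpha_0\asymp r^2$. The second bound gives $\alpha_1\le Cr$, so $\alpha_1,\dots,\alpha_k\asymp r$.

*Orientation, in both settings.* Pick $x\in Z$ and set $\varphi=\|\pi_V-\pi_x\|$. There is a unit vector $\xi\perp V$ with $|\pi_x\xi|=\varphi$. Every $y\in Z$ satisfies $|y-x|\le Cr$ and $|\langle\xi,y-x\rangle|\le Cw$. By (2), it also satisfies $|\langle\pi_x\xi,y-x\rangle|\le Cw$.

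If $\varphi>0$, the set $\pi_xZ$ therefore has volume at most $Cr^{k-1}w/\varphi$. By (3), its volume is at least $cr^k$. Hence $\varphi\le Cw/r$. Consequently, for every vector $\zeta$,
$$\|\zeta\|_\Sigma^2\asymp\frac{|\zeta|^2}{r^2}+\frac{|\pi_V^\perp\zeta|^2}{w^2}\asymp\frac{|\zeta|^2}{r^2}+\frac{|\pi_x^\perp\zeta|^2}{w^2}.$$
Since $x\in E^\sigma$, we have $\|x-z\|_\Sigma\le C$. Therefore $1+\|\cdot-z\|_\Sigma^2\asymp D_x$. □

## B Codewords of small cost

**Lemma 8.** *The dictionary element $\theta_x$ satisfies $F_{\theta_x}\le\log\Lambda+C_1D_x$ for a constant $C_1$. In particular $\ell_0\le\log\Lambda+C_1$.*

*Proof.* Write $\theta_x=(\mu,\Sigma)$. Then $\det\Sigma=\Lambda$ and $\|y-x\|_\Sigma^2\le CD_x(y)$. The set $\mathcal M_l^\sigma\cap B(x,a^{-1/k}r)$ contains $\mu$ and has $P$-mass at least $h$. By (6), its diameter for $\|\cdot\|_\Sigma$ is bounded. So $\|\cdot-x\|_\Sigma\le C$ on the support of $\tilde P_{\theta_x,h}$, and the claim follows. □

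**Lemma 9.** *There is a constant $T_1$ such that the following holds for $T\ge T_1$.*

*(a) $|\ell_0-\log\Lambda|\le C$.*

*(b) If $\min g_\theta\le\min(K,T)$, then $(z_\theta,\Sigma)$ is tangent at some $x\in\mathcal M$, and $g_\theta\asymp D_x$. The constants depend on $K$, but not on $T$.*

*(c) Every codeword satisfies $\nu(g_\theta<T)\le\eta h/T$.*

*Proof.* Consider a codeword with
$$\min F_\theta=v_\theta+\log\det\Sigma\le\log\Lambda+C_1+T.$$
Put $u=2+2v_\theta$ and $E=\{\|\cdot-z_\theta\|_\Sigma^2\le u\}$. Markov's inequality for $\tilde P_{\theta,h}$ gives $P(E)\ge h/2$. The volume of $E$ is at most
$$Cu^{d/2}e^{-v_\theta/2}e^{T/2}\sqrt\Lambda\le e^T\sqrt\Lambda,$$
provided $T_1$ is large. By (H3), $\nu(E)\le h/4$. Hence $P_l(E)\ge r^k/(4p)$ for some $l$, and Lemma 7 gives
$$\min F_\theta\ge\log\Lambda+v_\theta-2d\log(2+2v_\theta)-C.$$
Together with Lemma 8, this proves (a).

A codeword as in (b) is of the type just considered, and $\min F_\theta\le\log\Lambda+C_1+K$. The last display then bounds $v_\theta$, and we also have $\det\Sigma\le C\Lambda$. The second part of Lemma 7 applies. Since $g_\theta=\min g_\theta+\|\cdot-z_\theta\|_\Sigma^2$ with $1\le\min g_\theta\le K$, we obtain (b).

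If $\{g_\theta<T\}$ is nonempty, then $\log\det\Sigma\le\ell_0+T$. This set is contained in $\{\|\cdot-z_\theta\|_\Sigma^2\le T\}$, whose volume is at most $CT^{d/2}e^{T/2}\sqrt\Lambda\le e^T\sqrt\Lambda$. So (H3) gives (c). For $T=\infty$, no volume estimate is needed, since $\nu=0$. □

By Lemma 8, Lemma 9(a) and (6), there is a constant $C_0\ge1$ such that
$$g_{\theta_x}\le C_0\lambda^4\quad\text{on }\mathcal M_l^\sigma\cap B(x,\lambda r),\qquad x\in\mathcal M_l,\ \lambda\ge1.\tag{7}$$

We can now fix $\gamma_0$. Set $K_0=81C_0+1$, and enlarge $T_1$ so that $T_1\ge K_0$. By Lemma 9(b), each set $\{g_\theta\le K_0\}$ lies in a ball of radius $Cr$. Its $S$-mass is therefore at most $C_2h$, for a constant $C_2$. We take
$$\gamma_0=a/(2C_2).$$

## C Proof of Theorems 3 and 6: items 1 to 4

The codebooks in both theorems are stable. Let $G^{-i}=\min_{j\ne i}g_j$, and let $\delta_i$ be the increase of $R$ caused by deleting $\theta_i$. Only the points of $\mathcal C_i$ contribute to it. By Lemma 9(c),
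$$\delta_i\le\int_{\mathcal C_i}\min(G^{-i},T)\,dS+\eta h.\tag{8}$$

Inserting $\theta_x$ lowers $R$ by $\int(\min(G,T)-g_{\theta_x})_+\,dP$. Deleting $\theta_i$ afterwards costs at most $\delta_i$, because taking a minimum with $g_{\theta_x}$ is a $1$-Lipschitz operation. Stability thus gives
$$\int\big(\min(G,T)-g_{\theta_x}\big)_+\,dS\le\delta_i+\eta h\qquad\text{for all }i\text{ and }x.\tag{9}$$

### C.1 One codeword is cheap to delete

**Lemma 10.** *Some index satisfies $\delta_i\le\Delta h$. In Theorem 6, one may take $\Delta=1+bT/\gamma$. In Theorem 3, for $T_0$ large enough, one may take a constant $\Delta\ge1$ independent of $T$.*

*Proof.* Some cell has $S$-mass at most $b\beta/m\le bh/\gamma$. By (8), this proves the first claim.

Suppose now that $R(\boldsymbol\theta)\le\inf R+\eta h$. Choose a constant $\lambda\ge2$ such that a $\lambda r$-net has at most $\gamma r^{-k}\le m$ points. The corresponding codewords $\theta_x$, repeated if necessary, form a codebook. By (7), its cost function $G^0$ is at most $C$ on $\mathcal M^\sigma$. By Lemma 9(c),
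$$\int\big(\min(G^0,T)-\min(G,T)\big)\,d\nu\le m\eta h\le\gamma_0\beta .$$
Comparing the two codebooks gives
$$\int\min(G,T)\,dS\le A\beta,\tag{10}$$
with $A$ independent of $T$.

Set $K=2A/a$ and require $T_0>K$. By Markov's inequality, $S(G\le K)\ge a\beta/2$. By Lemma 9(b), each set $\{g_i\le K\}$ has $S$-mass at most $Ch$. Hence at least $c_1r^{-k}$ indices satisfy $\min g_i\le K$, for a constant $c_1>0$. For each of them, $g_i\asymp D_{x_i}$ with $x_i\in\mathcal M$.

Choose a constant $\lambda'\ge2$ such that a $\lambda'r$-net has at most $c_1r^{-k}/2$ points. Assign each of these indices to a net point with the same label as $x_i$, at distance at most $\lambda'r$ from it. At least $c_1r^{-k}/2$ indices $i$ share their net point with another index $j$. For such a pair, (6) gives $g_j\le Cg_i$ on $\mathbb R^d$. So (8) yields
$$\delta_i\le C\int_{\mathcal C_i}g_i\,dS+\eta h.$$
By (10), these integrals sum to at most $A\beta$. One of them is therefore at most $2Ah/c_1$. □

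Put
$$\lambda=(4\Delta/a)^{1/(k+4)},\qquad K=2C_0\lambda^4.$$
We choose $T_0\ge T_1$ so that $K\le T$ whenever $T\ge T_0$. This is possible in both theorems, since $K$ is either independent of $T$ or $O(T^{4/(k+4)})$. From now on, the constants may depend on $\Delta$, and they depend on $T$ only through $\Delta$. The two theorems are proved together.

### C.2 Every point is covered twice

Fix $x\in\mathcal M_l$ and set $B=B(x,\lambda r)$. By (7), (9) and Lemma 10,
$$C_0\lambda^4\,\beta P_l(B\cap\{G\ge K\})\le2\Delta h.$$
By the choice of $\lambda$, this gives $P_l(B\cap\{G\ge K\})\le a\lambda^kr^k/2$. It follows from (H1) that
$$P_l(B\cap\{G<K\})\ge ar^k/2.$$

Consider the indices $i$ for which $\{g_i<K\}$ meets $B$. By Lemma 9(b), each satisfies $g_i\asymp D_{x_i}$ for some $x_i$, and necessarily $|x_i-x|\le Cr$. Group these indices according to the label of $x_i$. By (6), the functions $g_i$ in one group are comparable on $\mathbb R^d$. There are at most $p$ groups, so one of these indices, say $j$, satisfies
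$$P_l(g_j\le C)\ge ar^k/(2p).$$

The point $x_j$ might have a label other than $l$. But $\det\Sigma_j\le C\Lambda$, so we can apply Lemma 7 again, this time with the label $l$. It gives $g_j\asymp D_{x'}$ with $x'\in\mathcal M_l$. Since $g_j<K$ somewhere in $B$, we have $|x'-x|\le Cr$. By (6), we have found an index $j(x)$ and a constant $C_3\ge1$ such that
$$C_3^{-1}D_x\le g_{j(x)}\le C_3D_x.$$

Next, there is a point $y\in\mathcal M_l$ with $C_3r<|y-x|\le C_4r$, for a large enough constant $C_4$. Otherwise all the $P_l$-mass of $B(x,(C_4-1)r)$ would lie in $B(x,(C_3+1)r)$. For large $C_4$, this contradicts (H1) and the upper bound on the mass of balls.

If $j(y)=j(x)$, then $D_x(y)\le C_3^2D_y(y)=C_3^2$, which is false. So the two indices differ. Moreover $g_{j(y)}\le CD_x$ by (6). We conclude that
$$G\le G^{-i}\le CD_x\qquad\text{for all }i\text{ and all }x\in\mathcal M.\tag{11}$$
In particular, $G\le G^{-i}\le C$ on $\mathcal M^\sigma$.

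### C.3 Every codeword is used

By the choice of $\gamma_0$, we have $S(G\le K_0)\le mC_2h\le a\beta/2$. Hence $S(G>K_0)\ge a\beta/2$.

Take a $2r$-net. It has at most $Cr^{-k}$ points, and the balls of radius $3r$ around its points of label $l$ cover $\mathcal M_l^\sigma$. So, for some $l$ and $x\in\mathcal M_l$,
$$\beta P_l\big(B(x,3r)\cap\{G>K_0\}\big)\ge ch.$$
By (7), $g_{\theta_x}\le K_0-1$ on $\mathcal M_l^\sigma\cap B(x,3r)$. The left side of (9) is therefore at least $ch$ for this $x$. With (8) and (11), we get for every $i$
$$ch\le\delta_i+\eta h\le CS(\mathcal C_i)+2\eta h.$$
Thus $S(\mathcal C_i)\ge ch$.

In particular, $\mathcal C_i$ meets $\mathcal M^\sigma$, and so $\min g_i\le\min(C,T)$. Lemma 9(b) shows that
$$(z_i,\Sigma_i)\text{ is tangent at some }x_i,\qquad g_i\asymp D_{x_i}.\tag{12}$$
This proves item 2. The set $\mathcal C_i\cap\mathcal M^\sigma$ is contained in $\{g_i\le C\}\subset B(x_i,Cr)$, and $\nu(\mathcal C_i)\le\eta h$. So $P(\mathcal C_i)\le Ch$, which completes item 1.

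### C.4 Level sets and homology

By (11), $G(y)\le C(1+2\,d(y,\mathcal M)^2/w^2)$. This gives the first inclusion of item 3.

If $g_i(y)\le t$, then (12) gives $|y-x_i|\le C\sqrt t\,r$ and $|\pi_{x_i}^\perp(y-x_i)|\le C\sqrt t\,w$. The second inclusion follows from (4).

For $t$ and $t'$ as in item 4, with suitable constants, item 3 provides $\varepsilon,\varepsilon'<1$ of respective orders $tw$ and $t'w$ such that
$$\mathcal M\subset U_t\subset\mathcal M^\varepsilon\subset U_{t'}\subset\mathcal M^{\varepsilon'}.$$
Both offsets deformation retract onto $\mathcal M$. So $H_*(U_t)\to H_*(\mathcal M^\varepsilon)$ is surjective, and $H_*(\mathcal M^\varepsilon)\to H_*(U_{t'})$ is injective. Item 4 follows. □

## D Proof of Theorems 3 and 6: item 5

We are in setting (I), with $\mathcal M=\mathcal N_1$. Fix $i$, and write $\Sigma,V,z$ for $\Sigma_i,V_i,z_i$. Set $\varphi=\|\pi_V-\pi_{x_i}\|$, so that $\varphi\le Cw/r\le C\eta$.

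Decompose $\Sigma^{-1}=A_1+A_2$, with $A_1$ acting on $V$ and $A_2$ on $V^\perp$. Then $\|A_1\|\le Cr^{-2}$ and $\zeta^TA_2\zeta\asymp w^{-2}|\pi_V^\perp\zeta|^2$. Stability under Lloyd moves sharpens the bound on $\varphi$.

**Lemma 11.** $\varphi\le C(\rho+\sqrt\eta)\,w/r$.

*Proof.* Let $X,Y,\mu'$ be as in Section 4.1, and set $\zeta=X-Y$.

*Upper bounds on moments.* We have $D_{x_i}\le C$ on $\mathcal C_i\cap\mathcal M^\sigma$. The rest of the cell is charged only by $\nu$, and $D_{x_i}\le CT$ there. By Lemma 9(c) and item 1,
$$\mathbb E\big[D_{x_i}(X)\mathbf 1_{X\notin\mathcal M^\sigma}\big]\le C\eta.$$
By convexity, $D_{x_i}(\mu')\le C$.

The set $\mathcal M^\sigma\cap B(x_i,a^{-1/k}r)$ has $P$-mass at least $h$. By (6) and (12), it lies within bounded $\|\cdot\|_\Sigma$-distance of $\mu'$. So $Y$ takes its values in $\{D_{x_i}\le C\}$. This set is covered by a bounded number of ellipsoids of volume $\sqrt\Lambda$, so its $\nu$-mass is at most $C\eta h$. The law of $Y$ is dominated by $P/h$, and therefore $\mathbb P(Y\notin\mathcal M^\sigma)\le C\eta$.

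On $\mathcal M^\sigma\cap B(x_i,Cr)$, (2) gives $|\pi_{x_i}^\perp(\cdot-x_i)|\le Cr^2=C\rho w$. Altogether,
$$\mathbb E|\zeta|^2\le Cr^2,\qquad\mathbb E|\pi_{x_i}^\perp\zeta|^2\le C(\rho^2+\eta)w^2.\tag{13}$$

*A lower bound in tangent directions.* Let $e$ be a unit tangent vector at $x_i$, and let $\varepsilon\in(0,1)$. The intersection of $B(x_i,Cr)$ with a slab of half-width $\varepsilon r$ orthogonal to $e$ lies in an ellipsoid with semi-axis $2\varepsilon r$ along $e$ and $Cr$ in the other directions. By (H2) and (3), its $S$-mass is at most $C(\varepsilon+\eta)h$.

Hence $Y$ falls in any such slab with probability at most $C(\varepsilon+\eta)$. This is at most $1/2$ for a small constant $\varepsilon$. Conditioning on $X$, we obtain
$$\mathbb E\langle e,\zeta\rangle^2\ge cr^2.\tag{14}$$

*Rotating the matrix.* Rotating through the principal angles gives an orthogonal matrix $O$ that maps $V$ onto the tangent space at $x_i$, with $\|O-I\|\le2\varphi$. The matrix $O\Sigma O^T$ belongs to $\Xi_\rho$ and has the same determinant as $\Sigma$. By (1), stability and item 1,
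$$C\eta\ \ge\ J(\Sigma)-J(O\Sigma O^T)\ \ge\ c\,\frac{\mathbb E|\pi_V^\perp\zeta|^2}{w^2}-C\,\frac{\mathbb E|\pi_{x_i}^\perp\zeta|^2}{w^2}-C\varphi\,\frac{\mathbb E|\zeta|^2}{r^2}.$$
With (13) and $\varphi\le C\eta$, this gives $\mathbb E|\pi_V^\perp\zeta|^2\le C(\rho^2+\eta)w^2$.

Choose a unit vector $\xi\perp V$ with $|\pi_{x_i}\xi|=\varphi$. By (13) and (14),
$$c\varphi^2r^2\le\mathbb E\langle\pi_{x_i}\xi,\zeta\rangle^2\le2\,\mathbb E|\pi_V^\perp\zeta|^2+2\,\mathbb E|\pi_{x_i}^\perp\zeta|^2\le C(\rho^2+\eta)w^2.\qquad\square$$

We now construct the retraction. Let $c_*$ be a constant such that $\mathcal M^{c_*\sqrt t\,w}\subset U_t$, as given by item 3. We may assume $\sqrt t\,\rho\le1$, so that $\sqrt t\,r\le r/\rho=w/r\le\eta$.

Let $y\in U_t\setminus\mathcal M$, with $g_i(y)\le t$. Then $|y-x_i|\le C\sqrt t\,r<1$. So $y$ has a unique nearest point $x\in\mathcal M$, and $|x-x_i|\le C\sqrt t\,r$. Write $y=x+s\xi$, with $s>0$ and $\xi$ a unit normal vector at $x$. We show that the segment $[x,y]$ lies in $U_t$.

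The convex quadratic function $u\mapsto g_i(x+u\xi)$ is minimal at
$$u_*=-\frac{\xi^T(A_1+A_2)(x-z)}{\|\xi\|_\Sigma^2}.$$
By (2), $|\pi_V\xi|\le\varphi+|x-x_i|\le1/2$. So the denominator is at least $cw^{-2}$. For the numerator, (12) gives $|x-z|\le C\sqrt t\,r$ and
$$|\pi_V^\perp(x-z)|\le|\pi_V^\perp(x_i-z)|+|\pi_{x_i}^\perp(x-x_i)|+\varphi|x-x_i|\le C\big(w+tr^2+\varphi\sqrt t\,r\big).$$
Using Lemma 11 and $r^2=\rho w$, we obtain
$$|u_*|\le C\sqrt t\,w\,\Big(\frac wr+\frac1{\sqrt t}+\sqrt t\,\rho+\rho+\sqrt\eta\Big).$$
This is at most $c_*\sqrt t\,w$ when $t$ is large enough and $\sqrt t\,\rho$ and $\eta$ are small enough. These conditions define the constants in item 5.

Let $u\in[0,s]$. If $u\le c_*\sqrt t\,w$, then $x+u\xi\in U_t$ by item 3. Otherwise $u_*\le u\le s$, and $g_i(x+u\xi)\le g_i(y)\le t$. Thus $[x,y]\subset U_t$.

The straight-line homotopy from the identity to the nearest-point projection therefore stays in $U_t$. It is continuous and fixes $\mathcal M$, so it is a deformation retraction. □

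## E Proof of Proposition 5

Consider the events $\{L=l,\ X\in E\}$, with $0\le l\le p$ and $E$ an ellipsoid, together with the event $\{L\ne0\}$. They form a class whose VC dimension is bounded in terms of $d$ and $p$. The relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1] imply that, with probability at least $1-1/n$, every event $A$ of this class satisfies
$$\tfrac12\mathbb P(A)-\varepsilon_n\le\mathbb P_n(A)\le2\mathbb P(A)+\varepsilon_n,\qquad\varepsilon_n=C\frac{\log n}n .$$
Here $\varepsilon_n/h$ is as small as we wish when $C'$ is large.

Set $P_l=\beta^{-1}\mathbb P_n(L=l,X\in\cdot)$ and $\nu=\mathbb P_n(L=0,X\in\cdot)$. The total mass of the $P_l$ is at most $2+\varepsilon_n/\beta\le3$. For $x\in\mathcal M_l$ and $r\le u\le1$, we have $\sigma\le u/2$, and so
$$P_l(B(x,u))\ge\tfrac12a_0(u/2)^k-\varepsilon_n/\beta\ge2^{-k-2}a_0u^k.$$
This proves (H1).

When $L=l\ge1$, the event $X\in E$ implies $Y\in E^\sigma$. Hence $P_l(E)\le2b_0\mathcal H^k(\mathcal M_l\cap E^\sigma)+\varepsilon_n/\beta$, which gives (H2).

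If $\beta=1$, then $\nu=0$. Otherwise $T$ is finite, and an ellipsoid as in (H3) satisfies
$$\nu(E)\le2b_1e^Tr^kw^{d-k}+\varepsilon_n\le2c'e^Th+\varepsilon_n\le\eta h/T,$$
for suitable $c'$ and $C'$. □

## F Proof of Example 2

We first show that a real variable $\tau$ with density at most $1/\alpha$ satisfies
$$\operatorname{Var}\tau\ge\alpha^2/12,\qquad\mathbb E\,q(\tau)^2\ge\alpha^4/180\quad\text{for every monic quadratic }q.\tag{15}$$
Let $\psi$ be $\alpha$ times the distribution function of $\tau$. It is $1$-Lipschitz, and $\psi(\tau)$ is uniform on $[0,\alpha]$. This gives the first bound, with equality only if $\tau$ is uniform on an interval of length $\alpha$.

Let $u_1,u_2$ be the real parts of the roots of $q$. Then $|q(\tau)|\ge|\psi(\tau)-\psi(u_1)|\,|\psi(\tau)-\psi(u_2)|$. The least mean square of a monic quadratic on $[0,\alpha]$ is $\alpha^4/180$, which gives the second bound.

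Consider a codebook with cell masses $\alpha_i$. For $\alpha_i>0$, let $X=(\tau,\tau^2)$ and $Y=(\tau',\tau'^2)$ be independent, with laws $P(\cdot\mid\mathcal C_i)$ and $\tilde P_{\theta_i,h}$. Set $H_i=\mathbb E(X-Y)(X-Y)^T$. By the Schur complement formula and (15),
$$\det H_i=\mathbb E(\tau-\tau')^2\cdot\min_q\mathbb E\big(q(\tau)-q(\tau')\big)^2\ge\frac{\alpha_i^2+h^2}{12}\cdot\frac{\alpha_i^4+h^4}{180}=:\Phi(\alpha_i),$$
where $q$ ranges over monic quadratics. The same argument bounds the covariance determinant of any $\tilde P_{\theta,h}$ below by $\Phi(0)$, so $\ell_0$ is finite. We then have
$$\int\min_iF_{\theta_i}\,dP=\sum_i\alpha_i\big(\operatorname{tr}(\Sigma_i^{-1}H_i)+\log\det\Sigma_i\big)\ge2+\sum_i\alpha_i\log\Phi(\alpha_i)\ge2+\log\Phi(1/m).$$
The last step is Jensen's inequality. Indeed, for $j=2,4$, the function $\alpha\log(\alpha^j+h^j)$ has the strictly increasing derivative $\log(\alpha^j+h^j)+j\alpha^j/(\alpha^j+h^j)$.

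Equality forces $\alpha_i=1/m$ and $\Sigma_i=H_i$. It also forces $\tau$ and $\tau'$ to be uniform on concentric intervals of lengths $1/m$ and $h$. The cells are then the consecutive arcs, and expanding around their midpoints $(2i-1)/(2m)$ gives the stated matrices.

Conversely, take these matrices, and let $\mu_i$ be the mean of the $i$-th arc. By its minimising property, $\tilde P_{\theta_i,h}$ gives this arc an average cost no larger than the one given by the concentric arc of mass $h$. So the lower bound is attained. □
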